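# The number of efficient points by-passed by the parametric simplex method in Gaussian multiple objective programs

Claude

*Autonomous unpublished manuscript*

For linear programs with $k$ criteria, $n$ variables, $m\ge n$ inequalities and independent Gaussian data, we count the efficient extreme points that the parametric simplex method passes between an independent random starting objective and a fixed weighted sum of the criteria. Given that the weighted sum has a maximum, the expected count has a bound independent of $m$ and $n$. We determine the best such bound, which is $\pi^2/8$ for two positively weighted criteria and of order $k^{3/2}$ in general. Testing for efficiency after every pivot saves $O(k^{3/2})$ pivots in probability. Given that the starting objective has a maximum, the probability that its maximizer is already efficient passes from $0$ to $1$ when $k$ is of order $n^{2/3}$.

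## 1. Introduction

Fix $m\ge n\ge2$ and $k\ge2$. Given row vectors $a_1,\dots,a_m,c_1,\dots,c_k\in\mathbf R^n$ and numbers $b_1,\dots,b_m$, consider the maximization of the criteria $c_jx$ over
$$S=\{x\in\mathbf R^n: a_ix\le b_i,\ i=1,\dots,m\}.$$
A point of $S$ is *efficient* if no point of $S$ is at least as good in every criterion and better in one. Equivalently, it maximizes some combination of the criteria with strictly positive weights [4, Corollary 1.4].

A first efficient point is commonly found by maximizing a weighted sum $\bar c=\sum p_jc_j$. Evans and Steuer [4] pointed out that the simplex method may pass through efficient points on the way without noticing them, and they designed a test to be applied at each iteration. In their experiments this testing did not pay. We ask how many efficient points are in fact by-passed.

Let $p$ be a fixed unit vector with $p_1,\dots,p_s>0$ and $p_j=0$ for $j>s$. Equal weighting has $s=k$, and the first stage of the sequential maximization in [4] has $s=1$. We use the parametric, or shadow vertex, pivot rule [6] with a starting objective $c_0$. Except in Theorem 3.7, all $b_i$ and all entries of $a_1,\dots,a_m,c_0,\dots,c_k$ are independent standard normal variables. Events of probability zero are ignored.

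**Definition 1.1.** For an extreme point $x$, let $I(x)$ be the interval of those $\tau\ge0$ for which $x$ maximizes $\bar c+\tau c_0$ over $S$. The *path* consists of the extreme points with $I(x)\neq\emptyset$, in decreasing order of $\tau(x)=\min I(x)$. An efficient path point with $\tau(x)>0$ is *by-passed*. The number of by-passed points is denoted by $N$.

Let $O$ be the event that $\bar c$ has a maximum on $S$. On $O$ the path ends at the unique maximizer, which is efficient. We then let $D$ be the number of pivots from the first efficient path point to the end. This is the number of pivots saved by testing at every iteration, and $D\ge N$.

In the worst case $N$ is exponentially large. Indeed, if $k=2$, $s=1$ and $c_2=c_0$, then every path point is efficient, and the path can have exponential length [12]. For random data, Adler [1] and Haimovich [8] showed that the expected length of a nonempty parametric path is at most linear in $\min(n,m-n)$. The average size of the efficient set was studied by Haimovich [8], by Küfer [11] and, experimentally, by Steuer [13]. We know of no earlier analysis of the intersection of the path with the efficient set, and the bounds on $N$ that these results supply grow with the size of the problem.

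We show that $\mathbb E[N\mid O]$ is bounded in terms of $k$ alone, and we find the exact constant. It is expressed through the numbers
$$F_0=0,\qquad F_j=j\int_{-\infty}^{\infty}\frac{(\pi/2+\mathrm ix)^{j-1}}{\cosh^{j+1}x}\,dx\quad(j\ge1).$$
Thus $F_1=2$, $F_2=\pi^2/2$ and $F_3=2+2\pi^2/3$. Kabluchko [9, 10] proved that $F_j$ is the expected number of facets of the cell containing the origin in a stationary isotropic Poisson hyperplane tessellation of $\mathbf R^j$, and that
$$F_j\sim\sqrt{2\pi/3}\;j^{3/2}.\tag{1.1}$$

Section 2 translates the problem into one about hyperplanes in $\mathbf R^{k+1}$. Sections 3 and 4 treat $N$ and $D$. Section 5 finds how many criteria make the starting point itself efficient, and Section 6 compares the constants with the experiments in [4]. The letter $K$ denotes an absolute constant, not always the same.

## 2. Representation of the path by an arrangement of hyperplanes

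The first lemma is the sign-changing argument of [1, 8]. Put $\rho=2^{-m}\binom mn$.

**Lemma 2.1.** *Consider a property of extreme points that depends only on the set of active rows and on $c_0,\dots,c_k$. The expected number of extreme points having it is $\rho$ times the expected number of $\sigma\in\{\pm1\}^n$ for which $\{\sigma_1a_1,\dots,\sigma_na_n\}$ has it. In particular, $\mathbb P(O)=\rho$.*

**Proof.** Given $n$ constraints and the objectives, the corresponding basic solution satisfies each other constraint independently with probability $1/2$. Sum over the $\binom mn$ choices, and note that all $2^n$ sign changes of the chosen rows have the same law. For the last assertion, $\bar c$ lies in the cone generated by the $\sigma_ia_i$ for exactly one $\sigma$. ∎

For $w=(w_0,\dots,w_k)$, define $r(w)\in\mathbf R^n$ by
$$\sum_{j=0}^kw_jc_j=\sum_{i=1}^nr_i(w)a_i.$$
Let $G$ and $H$ be matrices whose rows $g_0,\dots,g_k$ and $h_1,\dots,h_n$ are independent standard Gaussian vectors in $\mathbf R^{k+1}$. The next lemma is a known form of Gale duality for Gaussian vectors (compare [5]).

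**Lemma 2.2.** *The linear map $r$ has the same law as $HG^{-1}$.*

**Proof.** The graph of $r$ is the space of linear dependencies of $c_0,\dots,c_k,-a_1,\dots,-a_n$. The graph of $HG^{-1}$ is $\{(Gy,Hy):y\in\mathbf R^{k+1}\}$. Both are $(k+1)$-dimensional subspaces of $\mathbf R^{n+k+1}$ with an orthogonally invariant law, and there is only one such law. ∎

We may therefore put $w=Gy$ and $r(w)=Hy$. An extreme point with active rows $\sigma_ia_i$ maximizes $\sum w_jc_j$ exactly when all its dual multipliers $\sigma_ih_iy$ are nonnegative. Hence it is efficient exactly when the *cell*
$$Z_\sigma=\{y:\sigma_ih_iy>0,\ i=1,\dots,n\}$$
meets
$$\Omega=\{y:g_0y=0,\ g_1y>0,\dots,g_ky>0\}.$$
Strict inequalities may be used in $Z_\sigma$ because the $h_i$ that vanish at a nonzero point of $g_0^\perp$ are linearly independent on $g_0^\perp$.

To describe the path, apply to $g_1,\dots,g_k$ an orthogonal change of variables that fixes $g_{s+1},\dots,g_k$ and has first member $\bar g=\sum p_jg_j$. This gives independent standard Gaussian vectors $\bar g,g_2',\dots,g_k'$. On the plane $L=\{y:g_2'y=\dots=g_k'y=0\}$ we have $g_jy=p_j\bar gy$ for $j\ge1$. Up to scale, the objectives $\bar c+\tau c_0$ with $\tau>0$ therefore correspond to the arc
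$$\Gamma=\{y\in L:\|y\|=1,\ g_0y>0,\ \bar gy>0\},\qquad \tau=g_0y/\bar gy .$$

The hyperplanes $h_i^\perp$ cut the unit circle of $L$ in $2n$ points, which we call *crossings*. Path points with $\tau(x)>0$ correspond to crossings in $\Gamma$. The *cell of* such a crossing is the adjacent cell on the side of larger $\tau$. Thus $\mathbb EN/\rho$ is the expected number of crossings in $\Gamma$ whose cell meets $\Omega$.

The expected number of crossings with a given property is $2n$ times the probability that a uniformly chosen crossing $z$ has it. Such a $z$ is independent of $g_0$ and $\bar g$, so $g_0z$ and $\bar gz$ are independent standard normal variables. In particular,
$$\mathbb E\,\#\{x\text{ on the path}:0<\tau(x)\le\tau\}=\rho\,\frac n\pi\arctan\tau\qquad(0<\tau\le\infty).\tag{2.1}$$

Let $Z$ be the cell containing $z$ in the arrangement of the $n-1$ hyperplanes $h_i^\perp$ that do not pass through $z$. It contains both cells adjacent to $z$. Let $R$ be the supremum of the tangent of the angle between $z$ and a point of $Z$, with $R=\infty$ if some angle reaches $\pi/2$. By rotational invariance, $R$ is independent of $(z,G)$. For a vector $g$, write $g^*$ for its component orthogonal to $z$.

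**Lemma 2.3.**

(i) *If $g^\perp$ meets $Z$, then $|gz|\le R\|g^*\|$.*

(ii) *If $n>2k$ and $0<\delta\le1$, then $\mathbb P(R>\delta)\le(4\pi)^ke^{-n\delta/32}$.*

(iii) *If $\xi\ge0$ is independent of $R$, then $\mathbb E\min(1,R\xi)^2\le Kk^2(1+\mathbb E\xi^2)/n^2$.*

**Proof.** (i) If $R$ is finite, then $g^\perp$ contains a point $z+u$ with $u\perp z$ and $\|u\|\le R$.

(ii) Put $\nu=n-1\ge2k$ and $\alpha_0=\arctan\delta\ge\pi\delta/4$. The closure of $Z$ is a pointed cone. If $R>\delta$, one of its extreme rays makes an angle greater than $\alpha_0$ with $z$.

Any $k$ of the $\nu$ hyperplanes determine two opposite rays. The angle $\alpha$ between $z$ and a randomly chosen one has density proportional to $\sin^{k-1}\alpha$. This density is at most $\frac k2\alpha^{k-1}$, since $\int_0^\pi\sin^{k-1}\alpha\,d\alpha\ge2/k$. The ray lies in the closure of $Z$ with probability $(1-\alpha/\pi)^{\nu-k}\le e^{-\nu\alpha/(2\pi)}$. Hence
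$$\mathbb P(R>\delta)\le\binom\nu kk\int_{\alpha_0}^\infty\alpha^{k-1}e^{-\nu\alpha/(2\pi)}d\alpha\le\binom\nu k k!\Big(\frac{4\pi}\nu\Big)^ke^{-\nu\alpha_0/(4\pi)},$$
which gives (ii).

(iii) We have $\min(1,R\xi)\le\min(1,R)\max(1,\xi)$. The bound $\mathbb E\min(1,R)^2\le Kk^2/n^2$ is trivial for $n\le2k$, and otherwise follows by integrating (ii). ∎

## 3. The expected number of by-passed points

Take $n$ hyperplanes through the origin of $\mathbf R^{j+1}$ with independent standard Gaussian normals. Let $\varphi(n,j)$ be the probability that the cell containing a fixed unit vector meets one further such hyperplane, and put
$$F_{n,j}=(n+1)\varphi(n,j).$$
Clearly $F_{n,0}=0$. For $j\ge1$, orient all normals toward the fixed vector. By Farkas' lemma, the further hyperplane meets the cell exactly when its normal lies outside the cone generated by the other normals. So $F_{n,j}$ is the expected number of extreme rays of the cone generated by $n+1$ uniform points of a half-sphere in $\mathbf R^{j+1}$.

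This cone was introduced by Bárány, Hug, Reitzner and Schneider [2]. Kabluchko proved that, for $n\ge j\ge1$,
$$F_{n,j}=\sum_{\substack{1\le l\le j\\ l\equiv j\ (\mathrm{mod}\ 2)}}(F_l-F_{l-2})\;\mathbb E\Big(\frac{\sin\pi Y_l}{\pi Y_l}\Big)^{l-1},\tag{3.1}$$
where $F_{-1}=0$ and $Y_l$ has the beta distribution with parameters $l$ and $n+2-l$. (This is the vertex case of [9, Theorem 2.2]. In the notation of that paper, use $F_l=\pi A[l,1]$, the recurrence (1.8), and the substitution $x=\pi(1-y)$ in (1.9).)

**Lemma 3.1.** *The number $F_{n,j}$ is nondecreasing in $j$, is at most $F_j$, and tends to $F_j$ as $n\to\infty$.*

**Proof.** Intersecting the arrangement with a hyperplane through the fixed vector gives the monotonicity. The limit follows from (3.1), since $Y_l\to0$ in probability. Hence $F_l\ge F_{l-2}$, and (3.1) gives the bound for $n\ge j$. For $n<j$ we have $F_{n,j}\le n+1\le j+1=F_{j,j}\le F_j$. ∎

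We also need a simple case of Zaslavsky's count of regions [15].

**Lemma 3.2.** *Let $f_1,\dots,f_d$ be linearly independent functionals on a finite-dimensional space, and let $U$ be open and convex. The number of strict sign patterns of $(f_1,\dots,f_d)$ on $U$ equals the number of sets $J\subseteq\{1,\dots,d\}$ for which $U$ meets $\bigcap_{j\in J}\ker f_j$.*

**Proof.** The case $d=0$ is clear. A strict pattern of $f_1,\dots,f_{d-1}$ on $U$ has two extensions if it occurs on $U\cap\ker f_d$, and one otherwise. Apply induction to $U$ and to $U\cap\ker f_d$. ∎

The next count is the basic one. Its statement and proof make sense for $k=1$ as well, and we shall use that case too.

**Lemma 3.3.** *The expected number of crossings in $\Gamma$ whose cell meets $\{y:g_0y=0,\ \bar gy>0\}$ is $(F_{n,k}+F_{n,k-1}-2)/4$.*

**Proof.** Add $\bar g^\perp$ to the hyperplanes $h_i^\perp$, and call the regions of the enlarged arrangement *chambers*. The unit circle of $L$ passes through $2(n+1)$ chambers. Let $M$ be the number of these that meet $g_0^\perp$.

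The signs of $g_0$ and $\bar g$ divide the circle into four arcs, one of which is $\Gamma$. Two of the $M$ chambers contain the points where the circle meets $g_0^\perp$. Each of the other $M-2$ meets exactly one of the four arcs, and those meeting $\Gamma$ correspond to the crossings to be counted. Changing the signs of $g_0$ and $\bar g$ permutes the arcs and leaves the chambers unchanged. The required expectation is therefore $(\mathbb EM-2)/4$.

To compute $\mathbb EM$, let $h$ be one of $h_1,\dots,h_n,\bar g$, and let $z'$ be a point of the circle on $h^\perp$. The two chambers adjacent to $z'$ are the halves of the cell $Z'$ containing $z'$ in the arrangement of the other $n$ hyperplanes. By Lemma 3.2, the number of halves meeting $g_0^\perp$ is
$$\mathbf 1[Z'\text{ meets }g_0^\perp]+\mathbf 1[Z'\cap h^\perp\text{ meets }g_0^\perp].$$
The pair $\pm z'$ depends only on $h,g_2',\dots,g_k'$. Conditioning on these vectors shows that the two terms have expectations $\varphi(n,k)$ and $\varphi(n,k-1)$. Summation over the $2(n+1)$ points $z'$ counts each chamber twice, so $\mathbb EM=F_{n,k}+F_{n,k-1}$. ∎

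Define
$$\beta(k,s)=2^{-(k-s+2)}\sum_{i=0}^{k-s+1}\binom{k-s+1}iF_{k-i}-\frac12,\tag{3.2}$$
and let $\beta_n(k,s)$ be the same expression with $F_{n,k-i}$ in place of $F_{k-i}$.

**Lemma 3.4.** *We have*
$$0\le\beta_n(k,s)-\frac{\mathbb EN}\rho\le\frac{Kk^3}n\sum_{j\le s}\frac1{p_j}.$$
*If $s=1$, then $\mathbb EN=\rho\,\beta_n(k,1)$ exactly.*

**Proof.** Let $N'$ count the crossings in $\Gamma$ whose cell meets
$$\Omega'=\{y:g_0y=0,\ \bar gy>0,\ g_jy>0\text{ for }j>s\}.$$
We have $\Omega\subseteq\Omega'$, with equality if $s=1$.

Changing the signs of $g_{s+1},\dots,g_k$ affects neither $\Gamma$ nor the cells. So $2^{k-s}\mathbb EN'$ is the expected sum, over the cells $Z_\sigma$ of the crossings in $\Gamma$, of the number of strict sign patterns of these functionals on $Z_\sigma\cap\{g_0y=0,\ \bar gy>0\}$. Expand this number by Lemma 3.2, applied in $g_0^\perp$.

For $J\subseteq\{s+1,\dots,k\}$ of size $i$, the subspace $\bigcap_{j\in J}g_j^\perp$ has dimension $k+1-i$ and contains $L$. Given this subspace, the projections onto it of $g_0$, $\bar g$, the remaining $g_j'$ and the rows of $H$ are independent standard Gaussian vectors. Lemma 3.3 applies there with $k-i$ in place of $k$. With Pascal's rule we obtain
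$$\mathbb EN'=2^{-(k-s)}\sum_{i=0}^{k-s}\binom{k-s}i\frac{F_{n,k-i}+F_{n,k-i-1}-2}4=\beta_n(k,s).$$

Suppose now that the cell of $z\in\Gamma$ meets $\Omega'$ but not $\Omega$. It contains a point $y$ with $g_0y=0$ and $g_jy\le0$ for some $j\le s$, whereas $g_jz=p_j\bar gz>0$. So $Z$ meets both $g_0^\perp$ and $g_j^\perp$, and Lemma 2.3(i) gives
$$|g_0z|\le R\|g_0^*\|,\qquad|\bar gz|\le R\|g_j^*\|/p_j.$$
The standard normal variables $g_0z$ and $\bar gz$ are independent of each other and of the right-hand sides. By the Cauchy–Schwarz inequality and Lemma 2.3(iii), the probability of both inequalities is at most
$$\mathbb E\big[\min(1,R\|g_0^*\|)\min(1,R\|g_j^*\|/p_j)\big]\le Kk^3/(p_jn^2).$$
Sum over $j\le s$ and multiply by $2n$. ∎

As noted in [4], efficient points may exist although $\bar c$ is unbounded. The expectation $\mathbb EN$ includes such problems, and we must show that they contribute little.

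**Lemma 3.5.** *For fixed $k$, we have $\rho^{-1}\mathbb E[N\mathbf 1_{O^c}]\to0$ as $m-n\to\infty$, uniformly in $n$ and $p$.*

**Proof.** Fix $T,\varepsilon>0$, and call $\arctan\tau(x)$ the angle of $x$. We divide the by-passed points into three classes.

(a) *Points with $\tau(x)>T/n$.* The corresponding crossing satisfies $0<g_0z\le R\|g_0^*\|$ and $0<\bar gz<(n/T)g_0z$. This has probability at most $(n/T)\,\mathbb E\min(1,R\|g_0^*\|)^2$. By Lemma 2.3(iii), the class has expected size at most $\rho Kk^3/T$.

(b) *Points with $\tau(x)\le T/n$ whose angle is within $\varepsilon/n$ of that of the preceding path point.* The latter angle is $\arctan\max I(x)$, so Lemma 2.1 applies. Given $G$, the polar angles modulo $\pi$ of $(\bar gz,g_0z)$ at the $n$ antipodal pairs of crossings are independent, with a common bounded density $f$. Let $f_{\max}$ be its maximum.

The random function $f$ is determined by the $2\times2$ Gaussian matrix of $(\bar g,g_0)$ on $L$. Its law is invariant under shifts of the angle and does not depend on $n$ or $p$. The class therefore has expected size at most
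$$\rho n\int_0^{T/n}\mathbb E[f(\alpha)\min(1,\varepsilon f_{\max})]\,d\alpha=\rho\,\frac T\pi\,\mathbb E\min(1,\varepsilon f_{\max}).$$

(c) *The remaining points.* Their angles are at least $\varepsilon/n$ apart, so there are at most $T/\varepsilon+1$ of them. If one exists and $O$ fails, the path ends in an unbounded edge at a parameter in $(0,T/n]$. We bound the probability of this event.

A path point with $0<\tau(x)\le T/n$ is left along a line defined by $n-1$ constraints, whose rows generate a cone containing $\bar c+\tau c_0$ for some $\tau\in(0,T/n]$. Orient each such line by increasing $\bar c$. Conversely, an initial endpoint of an edge of $S$ on such a line is a path point of this kind.

Condition on the objectives, the $n-1$ constraints, and the other $m-n+1$ hyperplanes without their orientations. These hyperplanes cut the line into $m-n+2$ pieces, each equally likely to be an edge of $S$. Of these pieces, $m-n+1$ have an initial endpoint, and exactly one of those is unbounded. By (2.1), the probability in question is at most $\rho T/(\pi(m-n+1))$.

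Altogether,
$$\rho^{-1}\mathbb E[N\mathbf 1_{O^c}]\le\frac{Kk^3}T+\frac T\pi\mathbb E\min(1,\varepsilon f_{\max})+\frac{T(T/\varepsilon+1)}{\pi(m-n+1)}.$$
Let $m-n\to\infty$, then $\varepsilon\to0$, and then $T\to\infty$. ∎

**Theorem 3.6.** *In the Gaussian model, for all $m\ge n\ge2$,*
$$\mathbb E[N\mid O]\le\beta(k,s).$$
*For fixed $k$ and $p$, the left side tends to $\beta(k,s)$ as $n\to\infty$ and $m-n\to\infty$.*

**Proof.** We have $\mathbb E[N\mid O]=\rho^{-1}\mathbb EN-\rho^{-1}\mathbb E[N\mathbf 1_{O^c}]$. Apply Lemmas 3.1, 3.4 and 3.5. ∎

The limit thus depends on the weights only through the number of positive ones. From (3.2),
$$\beta(2,2)=\frac{\pi^2}8,\quad\beta(2,1)=\frac{\pi^2}{16},\quad\beta(3,3)=\frac{7\pi^2}{24},\quad\beta(3,1)=\frac{13\pi^2}{96}.$$
By (1.1) and the concentration of the binomial distribution,
$$\beta(k,k)\sim\sqrt{\pi/6}\;k^{3/2},\qquad\beta(k,1)\sim\sqrt{\pi/48}\;k^{3/2}.$$

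When $s=1$, a bound independent of the size does not require Gaussian data. We use the zone theorem [3]. It states that, in an arrangement of $\nu$ hyperplanes in $\mathbf R^k$, the cells met by a further hyperplane have at most $\zeta_k\nu^{k-1}$ faces in total, counted with multiplicity, where $\zeta_k$ depends only on $k$. Goaoc and Welzl [7] made a related use of it in averaging numbers of extreme points.

**Theorem 3.7.** *Let the vectors $(a_i,b_i)$ have a common centrally symmetric density, let $c_0,\dots,c_k$ be distributed as $a_1$, and let all these vectors be independent. If $s=1$, then $\mathbb E[N\mid O]\le\zeta_k(k-1)^{k-1}$.*

**Proof.** Lemma 2.1 remains valid. Consider the $k$-dimensional affine space of solutions of
$$c_1+w_0c_0+\sum_{j=2}^kw_jc_j+\sum_{i=1}^nv_ia_i=0.$$
The $\nu=n+k-1$ hyperplanes $w_j=0$ $(j\ge2)$ and $v_i=0$ are in general position in it. Each $\sigma$ representing a by-passed point gives a different cell
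$$\{\sigma_iv_i<0\text{ for all }i,\ w_j>0\text{ for }j\ge2\}.$$
This cell meets $\{w_0=0\}$ and has an edge on the line $w_2=\dots=w_k=0$.

There are at most $\zeta_k\nu^{k-1}$ pairs consisting of a cell that meets $\{w_0=0\}$ and one of its edges. Since $c_2,\dots,c_k,a_1,\dots,a_n$ are exchangeable, each of the $\binom\nu{k-1}$ lines of the arrangement carries the same expected number of pairs. Finally, $\binom\nu{k-1}\ge(\nu/(k-1))^{k-1}$. ∎

## 4. Pivots saved by testing at each iteration

The path may leave the efficient set and return to it, so a bound on $N$ does not bound $D$. Nor does Lemma 2.1 apply to $D$, because the active rows at a point do not show whether an earlier point was efficient. We instead measure progress along the path by a quantity that each basis does determine.

**Theorem 4.1.** *In the Gaussian model, for all $m\ge n\ge2$, all $k$ and $p$, and all $\lambda>0$,*
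$$\mathbb P(D\ge\lambda k^{3/2}\mid O)\le K\lambda^{-1/3}.$$

**Proof.** We may assume that $\lambda$ exceeds a suitable absolute constant. By (2.1), $\mathbb E[D\mid O]\le n/2$, so Markov's inequality settles the case $n\le\lambda^{2/3}k^{3/2}$. Otherwise put
$$t=\lambda^{1/6},\qquad\theta_0=2t^2(k/n)^{3/2},$$
and note that $n>t^4k^{3/2}$.

Where $\bar c+\tau c_0$ has a maximum on $S$, let $\theta(\tau)$ be $\tau$ divided by the Euclidean norm of the optimal dual vector. By nondegeneracy this vector is unique and continuous in $\tau$. At a crossing $z\in\Gamma$ we have $\theta=g_0z/\|Hz\|$. Here $\|Hz\|^2$ is chi-square with $n-1$ degrees of freedom and is independent of $g_0$. We count three kinds of path points, each by Lemma 2.1.

(a) Let $X_1$ count those with $\tau(x)>0$ and $\theta(\tau(x))\le\theta_0$. Then
$$\mathbb EX_1/\rho\le2n\,\mathbb P(0<g_0z\le\theta_0\|Hz\|)\le n^{3/2}\theta_0=2t^2k^{3/2}.$$

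(b) Let $X_2$ count the efficient ones with $\theta(\tau(x))>\theta_0$. The corresponding crossing has $\theta_0\|Hz\|<g_0z\le R\|g_0^*\|$, which forces the event
$$W=\{R>tk/n\}\cup\{\|g_0^*\|>t\sqrt k\}\cup\{\|Hz\|<\sqrt n/2\}.$$
Lemma 2.3(ii), the standard chi-square tail bounds and $n\ge tk$ give $\mathbb P(W)\le3e^{-\kappa tk}$ for an absolute $\kappa>0$. The variable $g_0z$ is independent of $(R,g_0^*,Hz)$. By the Cauchy–Schwarz inequality and Lemma 2.3(iii),
$$\mathbb EX_2/\rho\le2n\,\mathbb E[\min(1,R\|g_0^*\|)\mathbf 1_W]\le Kk^{3/2}e^{-\kappa tk/2}\le K/t^2.$$

(c) Let $X_3$ count those for which $I(x)$ contains a nontrivial interval $[\tau'',\tau']$ with $\theta>\theta_0$ on $[\tau'',\tau')$ and $\theta(\tau')=\theta_0$. Put $u=r(1,0,\dots,0)$ and $v=r(0,p)$. For every $\sigma$, on its parameter interval,
$$1/\theta(\tau)=\|u+v/\tau\|.$$
The right side is a convex function of $1/\tau$ and does not involve $\sigma$. So at most one $\tau'$, and hence at most one $\sigma$, qualifies, and only if $\|u\|>1/\theta_0$.

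The first column of $G^{-1}$ has norm $1/|\gamma|$ with $\gamma$ standard normal, since the reciprocal of this norm is the distance from $g_0$ to the span of $g_1,\dots,g_k$. Thus $\|u\|=\chi/|\gamma|$, where $\chi^2$ is an independent chi-square variable with $n$ degrees of freedom. Therefore
$$\mathbb EX_3/\rho\le\mathbb P(|\gamma|<\theta_0\chi)\le\theta_0\sqrt n\le2/t^2.$$

Suppose that $O$ holds and $X_2=X_3=0$, and let $x^*$ be the first efficient path point. Then $\theta(\tau(x^*))\le\theta_0$. If $\theta(\tau)>\theta_0$ for some $\tau<\tau(x^*)$, the least $\tau'>\tau$ with $\theta(\tau')=\theta_0$ would give $X_3\ge1$. Hence $X_1$ counts every path point with $0<\tau(x)\le\tau(x^*)$, and so $D\le X_1$. By Markov's inequality,
$$\mathbb P(D\ge\lambda k^{3/2}\mid O)\le2t^2/\lambda+K/t^2\le K\lambda^{-1/3}.\qquad∎$$

## 5. Efficiency of the starting point

The number $k^{3/2}$ becomes comparable with $n$ when $k$ is of order $n^{2/3}$. We show that the starting point becomes efficient at this order. Let $q(n,k)$ be the probability that the maximizer of $c_0$ over $S$ is efficient, given that it exists.

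**Theorem 5.1.** *In the Gaussian model, for every $m\ge n$,*
$$q(n,k)=2^{-k}\sum_{j=0}^k\binom kj\varphi(n,j).\tag{5.1}$$
*Moreover, with $\operatorname{erf}x=2\pi^{-1/2}\int_0^xe^{-v^2}dv$,*
$$\lim_{n\to\infty}\ \sup_{k\ge2}\ \Big|q(n,k)-\operatorname{erf}\Big(\frac{\pi k^{3/2}}{4\sqrt3\,n}\Big)\Big|=0.$$

**Proof.** The maximizer exists with probability $\rho$, as in Lemma 2.1. So $q(n,k)$ is the probability that the cell $Z_0$ containing the first column $y_0$ of $G^{-1}$ meets $\Omega$.

Changing the signs of $g_1,\dots,g_k$ does not change $y_0$. Hence $2^kq(n,k)$ is the expected number of strict sign patterns of these functionals on $Z_0\cap g_0^\perp$. Apply Lemma 3.2. For $J\subseteq\{1,\dots,k\}$ of size $k-j$, the subspace $\bigcap_{i\in J}g_i^\perp$ has dimension $j+1$ and contains the line through $y_0$. That line depends only on $g_1,\dots,g_k$, and $Z_0$ and $-Z_0$ meet the same subspaces. The term indexed by $J$ therefore has expectation $\varphi(n,j)$, which proves (5.1).

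Next suppose that $l/n^{2/3}\to u\in(0,\infty)$. The variable $Y_l$ in (3.1) has mean $l/(n+2)$ and variance at most $l/n^2$, so $nY_l/l\to1$ in probability. Since $\log(\sin x/x)\sim-x^2/6$ as $x\to0$, bounded convergence gives
$$\mathbb E\Big(\frac{\sin\pi Y_l}{\pi Y_l}\Big)^{l-1}\to e^{-\pi^2u^3/6}.$$
As this holds for every such sequence, the convergence is locally uniform in $u>0$. The expectations always lie in $[0,1]$.

Place the nonnegative mass $(F_l-F_{l-2})/(n+1)$ at $l/n^{2/3}$, for all $l\ge1$ of a given parity. By telescoping and (1.1), the mass of $[0,u]$ tends to $\sqrt{2\pi/3}\,u^{3/2}$. If $j/n^{2/3}\to\delta\in(0,\infty)$, it follows from (3.1) that
$$\varphi(n,j)\to\sqrt{2\pi/3}\int_0^\delta e^{-\pi^2u^3/6}\,d(u^{3/2})=\operatorname{erf}\big(\pi\delta^{3/2}/\sqrt6\big).$$

If $k/n^{2/3}\to\eta\in(0,\infty)$, the binomial weights in (5.1) concentrate at $j/n^{2/3}=\eta/2$. Thus $q(n,k)\to\operatorname{erf}(\pi\eta^{3/2}/(4\sqrt3))$. By Lemma 3.1 and (5.1), $q(n,k)$ is nondecreasing in $k$, so the limit extends to $\eta=0$ and $\eta=\infty$. Uniformity in $k$ follows by passing to subsequences along which $k/n^{2/3}$ converges in $[0,\infty]$. ∎

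**Corollary 5.2.** *In the Gaussian model with $s=1$, the expected number of inefficient path points, given $O$, is at most $(n+1)(1-q(n,k))/2$. This is $o(n)$ if $n\to\infty$ and $k/n^{2/3}\to\infty$.*

**Proof.** By (5.1), $\beta_n(k,1)=((n+1)q(n,k)-1)/2$. By (2.1) and Lemma 3.4, the unconditional expected number of inefficient path points is $\rho(n/2-\beta_n(k,1))$. Divide by $\rho$. ∎

This transition occurs while efficient extreme points are still rare. By Section 2, the ratio of the expected number of efficient extreme points to the expected number of all extreme points is the probability that $n+k$ Gaussian vectors in $\mathbf R^k$ lie in a half-space through the origin. By Wendel's formula [14], this is
$$2^{-(n+k-1)}\sum_{i<k}\binom{n+k-1}i .$$
For $n^{2/3}\ll k\le n/2$ the ratio is exponentially small in $n$. Nevertheless the maximizer of an objective unrelated to the criteria, given that it exists, is efficient with probability tending to one.

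## 6. Comparison with computational experience

Options 1 and 2 of [4] maximize the equally weighted sum, without and with a test after each pivot. Options 4 and 5 are the corresponding pair for sequential maximization. Differences of the reported mean pivot counts thus estimate the number of pivots saved. Table 1 averages these differences over the three matrix densities used in [4, Tables 1–6].

**Table 1.** Pivots saved in the experiments of [4], and the limits in Theorem 3.6.

| $k$ | Constraints × variables | Pivots, Option 1 | Option 1 − Option 2 | $\beta(k,k)$ | Option 4 − Option 5 | $\beta(k,1)$ |
|---|---|---|---|---|---|---|
| 3 | 10 × 20 | 9.3 | 1.48 | 2.88 | 0.44 | 1.34 |
| 3 | 25 × 50 | 32.0 | 2.08 | 2.88 | 0.95 | 1.34 |
| 3 | 50 × 100 | 90.9 | 2.27 | 2.88 | 0.87 | 1.34 |
| 5 | 10 × 20 | 9.4 | 2.35 | 7.10 | 0.80 | 3.04 |
| 5 | 25 × 50 | 36.2 | 4.49 | 7.10 | 2.17 | 3.04 |
| 5 | 50 × 100 | 100.3 | 6.07 | 7.10 | 1.13 | 3.04 |

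While the number of pivots grows about tenfold, the average savings stay below our constants and are of comparable size. This agreement is only suggestive. The experiments use nonnegative integer data and do not follow our starting and pivot rules. They measure $D$ rather than $N$, and the largest samples contain only five problems each. The entry 1.13 also includes a negative difference printed for run 16.

## 7. Conclusion

For Gaussian problems and the parametric rule, the by-passing that motivated the test of Evans and Steuer is controlled by the number of criteria alone. For fixed $k$, testing at every iteration saves a number of pivots that stays bounded in probability as the problem grows. For $k$ well beyond $n^{2/3}$, a single test at the maximizer of the starting objective almost always succeeds.

We have bounded $D$ in probability only, and we do not know whether its conditional mean is bounded independently of $m$ and $n$. It also remains open whether the constants $\beta(k,s)$ apply to other pivot rules or to the nonnegative data of [4].
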